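\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\hl}{\hat\lambda}

\begin{document}

\title[Consistency in road traffic estimation]{Consistency in road traffic estimation:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kamphuis, Mandjes and Serra estimate travel times on a road network by subdividing the roads and smoothing the measurements with a graph Laplacian. Their main theorem asserts that the estimated means and variances are consistent when the smoothing parameter is chosen by generalized cross-validation. We give a short proof, which compares the network with the paths obtained by cutting it at its intersections. It uses neither the spectrum of the network nor any property of cross-validation.

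\noindent
Two counterexamples show that the printed statement needs correcting: the means have to be controlled at the intersections, and the printed variance estimator can diverge even for a constant mean. For bounded means we prove the assertion on the means in its entire asymptotic range. We prove the assertion on the variances under a condition that is sharp in order of magnitude, and in the entire range once one matrix in the estimator is changed.
\end{abstract}

\maketitle

\section{Introduction}

A driver who cares about the risk of being late needs to know both the mean and the variance of the travel time on each road. Kamphuis, Mandjes and Serra \cite{KMS} estimate these from measurements on short pieces of road, letting neighboring pieces share information through a Laplacian penalty. Their main result, \cite[Theorem 1]{KMS}, states that both estimators are consistent.

The proof in \cite{KMS} approximately diagonalizes the Laplacian of the subdivided network. It then evaluates spectral sums through hypergeometric asymptotics, transfers them to the smoother by perturbation inequalities, and computes moments of Gaussian quadratic forms. A last step invokes the consistency of cross-validation for the risk-minimizing parameter. We know of no other proof. (Throughout we refer to the arXiv version of October 2022; we have not compared it with the journal text.)

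Laplacian smoothing has been studied extensively; see e.g.\ \cite{KZ} for the Bayesian theory. The analyses closest to ours are \cite{GBT,SWT}, which bound the bias by the penalty and the variance by a sum over eigenvalues. We follow that pattern, treating the bias variationally as in \cite[Section 3.2]{GM}. In \cite{MPW} error bounds are derived for a weighted version of the smoother in a routing problem, with weights that are assumed comparable to the true inverse variances. Our remaining tools are classical as well. Cutting a graph at its vertices is Dirichlet--Neumann bracketing \cite{LP}, monotonicity in the smoothing parameter underlies the theory of ordered smoothers \cite{KNE}, and second differences are used in \cite{GSJ} to recover a noise level.

Our contribution is a proof from three elementary lemmas. Cutting the network at its intersections only lowers the penalty, so the smoothed noise is dominated by that on disjoint paths. This bound is monotone in the smoothing parameter, and therefore applies to every data-driven choice at once. The bias is bounded by inserting one test vector into the least squares criterion.

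We stress that the theorem is false as printed, so that no proof can cover it verbatim. Its smoothness class allows arbitrarily large jumps at intersections, and its variance estimator uses a block of the smoother that does not reproduce constants. Our Theorem~\ref{thm} treats the printed estimators under conditions that exclude these two failures. It also gives the complete conclusion, over the complete asymptotic range, in the setting in which the bias bounds of \cite{KMS} are valid.

Sections~\ref{sec:model} and~\ref{sec:inf} recall the model and the estimators. Section~\ref{sec:main} states the theorem and compares it with the printed one. The counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:disc} concludes. The lemmas and the proof of the theorem form the two appendices.

\section{Notation, model, observations}\label{sec:model}

\subsection{The subdivided network}
Let $G$ be a fixed connected graph with $q$ edges. Edge $i$ is divided into $m_i:=r_i+1$ pieces, and we put $r:=\min_i r_i$ and $N:=\sum_i m_i$. A vector $x\in\mathbb R^N$, indexed by the pieces, has blocks $x_i=(x_{i,1},\dots,x_{i,m_i})$. We call $x_{i,1}$ and $x_{i,m_i}$ the \emph{end values} of $x_i$. The Euclidean norm is $\|\cdot\|$, and $A\preceq B$ means that $B-A$ is positive semi-definite.

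Let $L$ be the Laplacian of the line graph of the subdivided network. Thus $x^\top Lx$ is the sum of the squared differences of $x$ over all pairs of pieces that share a vertex. Let $L_i$ be the Laplacian of the path on $m_i$ vertices, and write
\[
P(x_i):=x_i^\top L_ix_i=\sum_{j=1}^{r_i}(x_{i,j+1}-x_{i,j})^2 .
\]
Pieces of different edges meet only at vertices of $G$. Hence
\begin{equation}\label{eq:cut}
x^\top Lx\geqslant\sum_{i=1}^qP(x_i),\qquad\text{with equality if all end values of $x$ are zero.}
\end{equation}

\subsection{The data}
On each piece one observes an average of $n\geqslant1$ travel times, modeled as
\begin{equation}\label{eq:model}
X=\mu+n^{-1/2}\xi,\qquad \xi_{i,j}\sim\mathcal N(0,\sigma_i^2)\ \text{ independent}.
\end{equation}
The variances $\sigma_i^2>0$ are fixed, while $\mu$ may vary with $n$ and the $r_i$.

\section{Inference on the model parameters}\label{sec:inf}

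\subsection{The variances}
Given a smoothing parameter $\hl>0$, put
\[
t:=\hl/n,\qquad H:=(I+tL)^{-1},\qquad K_i(s):=(I+sL_i)^{-1}\quad(s>0),
\]
and let $H_i$ be the $i$-th diagonal block of $H$. We consider
\begin{equation}\label{eq:sig}
\hat\sigma_i^2:=\frac{n\,\|(I-S_i)X_i\|^2}{\tr(I-S_i)},\qquad\text{with }S_i=H_i\ \text{ or }\ S_i=K_i(t).
\end{equation}
The choice $S_i=H_i$ is the estimator printed in \cite[Corollary 1]{KMS}. The choice $S_i=K_i(t)$ smooths edge $i$ on its own.

\subsection{The expected travel times}
As in \cite{KMS}, the estimator of $\mu$ is the plug-in posterior mean
\begin{equation}\label{eq:mu}
\hat\mu:=(I+tDL)^{-1}X,\qquad D:=\diag\{\hat\sigma_1^2I_{m_1},\dots,\hat\sigma_q^2I_{m_q}\}.
\end{equation}

\subsection{The smoothing parameter}
In \cite{KMS}, $\hl$ minimizes the generalized cross-validation criterion over the $\lambda$ with $n=o(\lambda)$ and $\lambda=o(r^2)$. These are conditions on sequences, so we take them to mean that the search is confined to some $[\lambda_-,\lambda_+]$ with $n=o(\lambda_-)$ and $\lambda_+=o(r^2)$. We allow \emph{any} random $\hl$ such that
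\begin{equation}\label{eq:range}
\hl/n\toP\infty\qquad\text{and}\qquad \hl/r^2\toP0 .
\end{equation}

\section{Assumptions and performance of the estimators}\label{sec:main}

\subsection{Assumptions}
As in \cite{KMS}, we assume that $n=o(r^2)$ and that, for a fixed $C>0$,
\[
\mu\in\mathcal M(C):=\big\{\mu:\ r_i\,P(\mu_i)\leqslant C^2\ \text{ for }i=1,\dots,q\big\}.
\]
The assumption $n=o(r^2)$ forces $r\to\infty$, while $n$ may or may not diverge. This covers both alternatives in \cite[Theorem 1]{KMS}. The ratios $r_i/r$ are unrestricted.

The class $\mathcal M(C)$ says nothing about the level of $\mu$, so we keep track of
\[
M:=\max_{i}\max\{|\mu_{i,1}|,|\mu_{i,m_i}|\}.
\]
This quantity is bounded when $\mu$ is obtained by sampling a fixed smooth function on each edge, which is how the class is motivated in \cite[Section 4.1]{KMS}.

\subsection{The main result}
Consistency of $\hat\mu$ is meant in the average squared error, as in \cite[Appendix B]{KMS}.

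\begin{theorem}\label{thm}
Suppose that \eqref{eq:model} holds with $\mu\in\mathcal M(C)$ and $n=o(r^2)$, and that $\hl$ satisfies \eqref{eq:range}.
\begin{itemize}
\item[(i)] For either choice of $S_i$, we have $N^{-1}\|\hat\mu-\mu\|^2\toP0$ if $M$ is bounded, and more generally if $M^2\hl^{1/2}/r\toP0$.
\item[(ii)] For $S_i=K_i(t)$, we have $\hat\sigma_i^2\toP\sigma_i^2$ for every $i$.
\item[(iii)] For $S_i=H_i$, we have $\hat\sigma_i^2\toP\sigma_i^2$ for every $i$ if $M^2(n\hl)^{1/2}/r\toP0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The printed theorem consists of (i) and (iii) for $S_i=H_i$, without the conditions involving $M$. Section~\ref{sec:ex} shows that neither condition can be dropped. The printed conclusion is recovered in full in each of the following situations.
\begin{itemize}
\item[$\circ$] \emph{For the printed estimators, if $M=O(n^{-1/4})$.} Both conditions then follow from \eqref{eq:range}. This includes bounded $n$ and $M$. It also includes, for all $n=o(r^2)$, the case $M=O(1/r)$ in which the travel time on a piece scales with its length.
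\item[$\circ$] \emph{In the setting that the original proof uses.} That proof relies on
\begin{equation}\label{eq:used}
\mu^\top L\mu\leqslant 2qC^2/r\qquad\text{and}\qquad\|(I-S_i)\mu_i\|^2\leqslant t\,P(\mu_i).
\end{equation}
The first inequality is an additional assumption, and the second holds for $K_i(t)$ but not for $H_i$. So assume the first and take $S_i=K_i(t)$. Then $\mu$ varies by at most $C$ along an edge and by $o(1)$ across an intersection, so that $\mu-\mu_{1,1}\one$ has bounded entries. As $K_i(t)\one=\one$ and $L\one=0$, subtracting $\mu_{1,1}\one$ from $X$ and $\mu$ changes neither $\hat\sigma_i^2$ nor $\hat\mu-\mu$. Hence (i) and (ii) apply with no further condition.
\end{itemize}

\section{Examples on a network with two edges}\label{sec:ex}

The examples below play no role in the proof of Theorem~\ref{thm}. Let $G$ be the path with two edges, $r_1=r_2=r$ and $m:=r+1$. Then $L$ is the Laplacian of a path, whose vertices we number $1,\dots,2m$. Let $\hl$ satisfy \eqref{eq:range}, so that $1\leqslant t\leqslant r^2$ with probability tending to one.

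\subsection*{Example 1: Divergence of the printed variance estimator}
Take $\mu=M\one$, which lies in $\mathcal M(C)$ and has $\mu^\top L\mu=0$. Let $x$ be the indicator of the first $m$ coordinates and $u:=Hx$. Then $v:=(I-H_1)\one$ has entries $v_j=1-u_j$. Since $H\one=\one$ and $H$ commutes with the reflection of the path, $u_{m+1}=1-u_m=v_m$. With $v_0:=v_1$, the first $m$ rows of $(I+tL)u=x$ therefore read
\[
v_j=t\,(v_{j-1}-2v_j+v_{j+1})\quad(1\leqslant j<m),\qquad (1+3t)\,v_m-t\,v_{m-1}=t .
\]
The recursion gives $v_j=A\cosh\big((j-\tfrac12)\kappa\big)$, where $2\sinh(\kappa/2)=t^{-1/2}$ and hence $\kappa\leqslant t^{-1/2}$. The last equation forces $A>0$, and then $v_m\geqslant t/(1+3t)\geqslant\frac14$. Consequently $v_{m-k}\geqslant e^{-k\kappa}v_m\geqslant1/(4e)$ for $0\leqslant k\leqslant\sqrt t$, so that
\[
\frac nm\,\|(I-H_1)\mu_1\|^2\geqslant\frac{M^2(n\hl)^{1/2}}{16e^2\,m}.
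\]
By \eqref{eq:tri} below, the printed estimator satisfies $\hat\sigma_1^2\toP\infty$ whenever $M^2(n\hl)^{1/2}/r\toP\infty$. The condition in (iii) is thus sharp in order of magnitude.

In particular, take $\mu=\one$ and $n=r$. All hypotheses of \cite[Theorem 1]{KMS} hold, but $(n\hl)^{1/2}/r=\sqrt t\toP\infty$. So $\hat\sigma_1^2$ diverges for every admissible choice of $\hl$.

\subsection*{Example 2: A large jump at the intersection}
Let $\mu$ equal $0$ on the first edge and $M$ on the second. Then $\mu\in\mathcal M(C)$, although $\mu^\top L\mu=M^2$. Put $z:=\hat\mu-\mu$ and $\tau:=t\hat\sigma_1^2$. Row $m$ of $(I+tDL)\hat\mu=X$ is
\[
z_m+\tau\,(2z_m-z_{m-1}-z_{m+1}-M)=n^{-1/2}\xi_m .
\]
By \eqref{eq:low} below, $\tau\geqslant1$ with probability tending to one, and then $M\leqslant5\|z\|+|\xi_m|$. For $M=r$ this yields $N^{-1}\|\hat\mu-\mu\|^2\toP\infty$, for either choice of $S_i$.

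\section{Discussion and concluding remarks}\label{sec:disc}

The network enters the estimates only through \eqref{eq:cut} and the fact that interior pieces have just their two neighbors on the path. Cross-validation enters only through \eqref{eq:range}, and we make no claim that it selects an optimal parameter. Normality is inessential too: independent centered errors with the given variances and bounded fourth moments satisfy the two laws of large numbers that we use.

Example 1 suggests using $K_i(t)$ in practice. The block $H_i$ in effect treats the data on all other roads as zero, which creates a spurious residual on about $\sqrt t$ pieces next to each intersection. A natural follow-up question is which rate the cross-validated estimator attains after this change.

\appendix

\section{Auxiliary results}\label{app:aux}

We use two textbook facts. For positive definite matrices, $A\preceq B$ implies $B^{-1}\preceq A^{-1}$ \cite[Section 7.7]{HJ}. The eigenvalues of $L_i$ are $4\sin^2(\pi k/(2m_i))$ for $k=0,\dots,m_i-1$ \cite[Section 1.4.4]{BH}.

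\begin{lemma}\label{lem:ls}
Let $W$ be positive definite and $A$ positive semi-definite. Put $T:=(W+A)^{-1}W$ and $\|x\|_W^2:=x^\top Wx$. Then, for all $x$ and $y$,
\[
\|x-Tx\|_W^2\leqslant\|x-y\|_W^2+y^\top Ay
\qquad\text{and}\qquad
\|Tx\|_W^2\leqslant x^\top W(W+A)^{-1}Wx .
\]
\end{lemma}

\begin{proof}
The right side of the first inequality is minimized at $y=Tx$, where it is at least the left side. The right side of the second equals $(Tx)^\top(W+A)Tx$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $s>0$ be random, depending on $\xi$ in any way, with $s\toP\infty$. Then both $\tr K_i(s)$ and $\xi_i^\top K_i(s)\xi_i$ are $\op(m_i)$.
\end{lemma}

\begin{proof}
Fix $a>0$. Since $\sin(\pi k/(2m_i))\geqslant k/m_i$,
\[
\tr K_i(a)\leqslant1+\int_0^\infty\frac{{\rm d}x}{1+4ax^2/m_i^2}\leqslant1+\frac{m_i}{\sqrt a}.
\]
If $s\geqslant a$, then $K_i(s)\preceq K_i(a)$. As $\mathbb E\,\xi_i^\top K_i(a)\xi_i=\sigma_i^2\tr K_i(a)$, Markov's inequality gives
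\[
\mathbb P\big(\xi_i^\top K_i(s)\xi_i>\varepsilon m_i\big)\leqslant\mathbb P(s<a)+\frac{\sigma_i^2}{\varepsilon}\Big(\frac1{m_i}+\frac1{\sqrt a}\Big).
\]
Both claims follow by letting first $r\to\infty$ and then $a\to\infty$.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $\mu\in\mathcal M(C)$ and $1\leqslant t\leqslant r^2$. There is a vector $\nu\in\mathbb R^N$, all of whose end values are zero, such that for every $i$
\[
\|\mu_i-\nu_i\|^2+t\,P(\nu_i)\leqslant r\,b,\qquad\text{where}\quad b:=\frac{16M^2\sqrt t}{r}+\frac{2C^2t}{r^2}.
\]
\end{lemma}

\begin{proof}
The ramp $\psi_j:=\max\{0,1-(j-1)/\sqrt t\}$, $j=1,\dots,m_i$, decreases from $1$ to $0$ in steps of size at most $t^{-1/2}$, and has at most $2\sqrt t$ nonzero entries. Hence $P(\psi)\leqslant t^{-1/2}$ and $\|\psi\|^2\leqslant2\sqrt t$. Put $\nu_i:=\mu_i-w$, with $w_j:=\mu_{i,1}\psi_j+\mu_{i,m_i}\psi_{m_i+1-j}$. Then $\nu_i$ vanishes at both ends, $\|w\|^2\leqslant8M^2\sqrt t$, and
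\[
P(\nu_i)\leqslant2P(\mu_i)+2P(w)\leqslant2C^2/r+8M^2/\sqrt t.\qedhere
\]
\end{proof}

\section{Proof of the main result}\label{app:proof}

By \eqref{eq:range} we have $t\toP\infty$, and we may work on the event $1\leqslant t\leqslant r^2$. Let $\nu$ and $b$ be as in Lemma~\ref{lem:ends}. Because $\hl/r^2\toP0$, the condition in (i) gives $\sqrt n\,b\toP0$, and the condition in (iii) gives $nb\toP0$.

\subsection*{Step 1: The variances}
By \eqref{eq:cut}, $H\preceq\diag\{K_1(t),\dots,K_q(t)\}$. For either choice of $S_i$ we therefore have $0\preceq S_i\preceq K_i(t)\preceq I$, and so $S_i^2\preceq S_i\preceq K_i(t)$. By Lemma~\ref{lem:noise}, both $\tr S_i$ and $\|S_i\xi_i\|^2$ are $\op(m_i)$. Put
\[
R_i:=\sqrt{n/m_i}\;\|(I-S_i)X_i\|,\qquad B_i:=\sqrt{n/m_i}\;\|(I-S_i)\mu_i\| .
\]
We have $\sqrt n\,(I-S_i)X_i=\xi_i-S_i\xi_i+\sqrt n\,(I-S_i)\mu_i$, and $\|\xi_i\|^2/m_i\toP\sigma_i^2$ by the law of large numbers. The definition \eqref{eq:sig} and the triangle inequality thus give
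\begin{equation}\label{eq:tri}
\hat\sigma_i=(1+\op(1))\,R_i,\qquad |\sigma_i-B_i|-\op(1)\leqslant R_i\leqslant\sigma_i+B_i+\op(1).
\end{equation}

We bound $B_i$ by the first inequality of Lemma~\ref{lem:ls}, with $W=I$. If $S_i=K_i(t)$, take $A=tL_i$ and $x=y=\mu_i$. This gives
\[
B_i^2\leqslant \frac n{m_i}\,t\,P(\mu_i)\leqslant \frac{C^2\hl}{r^2}\toP0,
\]
which proves (ii). If $S_i=H_i$, take $A=tL$, and let $x$ and $y$ be $\mu_i$ and $\nu_i$ extended by zero to the other edges. The $i$-th block of $x-Hx$ is $(I-H_i)\mu_i$, and $y^\top Ly=P(\nu_i)$ by \eqref{eq:cut}. So Lemma~\ref{lem:ends} gives $B_i^2\leqslant nb$, which proves (iii). In both cases $B_i^2\leqslant nb$, whence
\begin{equation}\label{eq:up}
\max_i\hat\sigma_i^2\leqslant\Op(1)\,(1+nb).
\end{equation}

\subsection*{Step 2: The estimated variances stay away from zero}
We claim that, with no condition on $M$,
\begin{equation}\label{eq:low}
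\max_i\hat\sigma_i^{-2}=\Op(1).
\end{equation}
(This needs an argument only where Step 1 does not give consistency.) For $x\in\mathbb R^{m_i}$ let $\Delta x:=(2x_j-x_{j-1}-x_{j+1})_{1<j<m_i}$, so that $\|\Delta x\|\leqslant4\|x\|$. Put $u:=S_iX_i$ and $y:=X_i-u$. At the interior pieces of edge $i$, both $L$ and $L_i$ act as $\Delta$. For either choice of $S_i$, the linear system defining $u$ therefore gives $t(\Delta u)_j=y_j$ for $1<j<m_i$. As $t\geqslant1$,
\[
\|\Delta X_i\|\leqslant\|\Delta y\|+\|\Delta u\|\leqslant5\|y\| .
\]
On the other hand, $(n/m_i)\|\Delta\mu_i\|^2\leqslant4(n/m_i)P(\mu_i)\leqslant4C^2n/r^2\to0$. Also $\|\Delta\xi_i\|^2/m_i\toP6\sigma_i^2$, by the law of large numbers along each residue class of $j$ modulo $3$. Hence $5R_i\geqslant\sqrt6\,\sigma_i-\op(1)$, and \eqref{eq:low} follows from \eqref{eq:tri}.

\subsection*{Step 3: The means}
Apply Lemma~\ref{lem:ls} with $W=D^{-1}$ and $A=tL$. Then $T=(I+tDL)^{-1}$, so that
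\[
\hat\mu-\mu=n^{-1/2}\,T\xi-(\mu-T\mu).
\]
By \eqref{eq:cut}, the matrix $W(W+tL)^{-1}W$ can only increase if $L$ is replaced by $\diag\{L_1,\dots,L_q\}$. The second inequality of Lemma~\ref{lem:ls} then yields
\[
\|T\xi\|_W^2\leqslant\sum_{i=1}^q\hat\sigma_i^{-2}\,\xi_i^\top K_i(t\hat\sigma_i^2)\,\xi_i=\op(N),
\]
where we used \eqref{eq:low} and Lemma~\ref{lem:noise} with $s=t\hat\sigma_i^2\toP\infty$. The first inequality with $y=\nu$, combined with \eqref{eq:cut}, \eqref{eq:low} and Lemma~\ref{lem:ends}, yields
\[
\|\mu-T\mu\|_W^2\leqslant\sum_{i=1}^q\Big(\hat\sigma_i^{-2}\|\mu_i-\nu_i\|^2+t\,P(\nu_i)\Big)\leqslant\Op(1)\,Nb .
\]
Finally $\|x\|^2\leqslant(\max_i\hat\sigma_i^2)\,\|x\|_W^2$ for all $x$, so by \eqref{eq:up}
\[
\frac{\|\hat\mu-\mu\|^2}{N}\leqslant\Op(1)\,(1+nb)\Big(\frac{\op(1)}{n}+b\Big)\leqslant\op(1)\,(1+b)+\Op(1)\,(b+nb^2).
\]
This tends to zero in probability when $\sqrt n\,b\toP0$, which proves (i).\qed

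\end{document}
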